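# A Proximal Point-Based Approach for Solving zs-POSGs

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite-horizon two-player zero-sum partially observable stochastic games (zs-POSGs), the known exploitability bound for point-based value iteration is linear in the $\ell_1$-covering radius $\delta$ of the sample and quadratic in the effective horizon. We show that this rate is tight for the existing greedy backups, and we improve it on the same samples by changing the backups. Our algorithm, $\texttt{PBVI}_{\texttt{prox}}$, lets both players perturb a sampled occupancy at a cost, and its backups remain linear programmes. Its exploitability at every reachable occupancy is quadratic in the Hellinger covering radius, up to a logarithm, with constants independent of the numbers of states, actions and observations. The exploitability is exactly zero once $\delta$ falls below a positive threshold that depends on the game. At the initial occupancy, one further linear programme gives a bound that is linear in the horizon.

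## 1 Introduction

Dynamic programming (Bellman, 1957) extends to partially observable problems when states are replaced by probability distributions. In a zs-POSG, these are *occupancy states*: distributions over the hidden state and both private histories. They form a continuum, so point-based methods perform backups on a finite sample. A guarantee for such a method must relate the density of that sample to the exploitability of the returned policy.

For POMDPs, Pineau et al. (2003) bound the error of point-based value iteration (PBVI) linearly in the $\ell_1$-covering radius, and Smith & Simmons (2005) weight this radius by reachability. In zero-sum games, the value is concave in one player's past play and convex in the other's (Wiggers et al., 2016). Delage et al. (2023) combine this structure with Lipschitz penalties to obtain bounds with executable policies. Baucke et al. (2018) use related bounds for minimax dynamic programmes.

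Covering bounds for zs-POSGs were given for the value by Escudie et al. (2024) and for exploitability by Escudie et al. (2025). The closest result to ours is Theorem 4.5 of Escudie et al. (2026a). For rewards bounded by $m$, discount $\gamma$ and horizon $\ell$, it bounds the exploitability of their sequential algorithm $\texttt{PBVI}_{\texttt{seq}}$ by

$$\epsilon\le 8m\delta W,\qquad W\doteq\sum_{k=0}^{\ell-1}(k+1)\gamma^k=\frac{1-(\ell+1)\gamma^\ell+\ell\gamma^{\ell+1}}{(1-\gamma)^2}.\tag{1}$$

Their Corollary J.4 adds a term for pruning. All of these bounds are first order in the radius and quadratic in the effective horizon.

Greedy backups lose a first-order term because a policy that is optimal only between sampled points is never generated. We recover such policies by letting each backup move its occupancy against a penalty. The underlying idea comes from Dudley's (1974) approximation of convex bodies and Minty's (1962) parametrisation of monotone maps. The difficulty here is that the sample is arbitrary and covers only reachable occupancies. Moreover, each player's policy changes the metric in which the other's deviations are measured. Our penalty acts on past decision rules, whereas Sokota et al. (2023) regularise the game being played.

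We make three contributions. Let $\zeta$ be the Hellinger covering radius of the sample, which satisfies $\delta^2/8\le\zeta^2\le\delta/2$. First, we give one-stage backups whose exploitability is at most $mW\min\{2\delta,\,O(\zeta^2\ln(1/\zeta))\}$, and is zero below a positive radius (Theorems 4.2 and 4.3). Second, we obtain the horizon-linear bound $4m\zeta^2/(1-\gamma)\le 2m\delta/(1-\gamma)$ at the initial occupancy (Theorem 5.1). Third, we show that (1) is tight for $\texttt{PBVI}_{\texttt{seq}}$ up to a constant, and that the exponent two in our uniform bound is optimal (Section 6).

## 2 Preliminaries

This section fixes the model, the parametrisation of reachable occupancies, and the two covering radii.

### 2.1 Simultaneous-Move zs-POSGs

A zs-POSG has finite sets of states $\mathcal S$, actions $\mathcal A_i$ and observations $\mathcal Z_i$, for $i\in\{1,2\}$. It also has a kernel $p(s',z_1,z_2\mid s,a_1,a_2)$, a reward $r(s,a_1,a_2)$ with $|r|\le m$, an initial distribution $b$, a discount $\gamma\in[0,1)$ and stages $0,\dots,\ell-1$. Player 1 maximises the expected discounted return and player 2 minimises it. Our upper bounds also allow the action sets to vary with the stage.

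A private history lists a player's own actions and observations. Let $\mathcal H_{i,t}$ contain those of length $t$ that have positive probability under some joint policy. A decision rule $d_{i,t}$ maps them to action distributions, and a policy is a sequence of rules. By Kuhn's theorem (Kuhn, 1953), a private mixture of policies is equivalent to a single policy.

Let $M_t\doteq m\sum_{k=0}^{\ell-t-1}\gamma^k$ and $R_t\doteq2M_t$, so that $\sum_t\gamma^tM_t=mW$. For the upper bounds we add $m$ to every reward. Exploitability is unchanged, and returns from stage $t$ then lie in $[0,R_t]$.

### 2.2 Occupancy-Based Planning

The *plan* $\sigma_i$ of a sequence of rules assigns to each history the product of player $i$'s action probabilities along it (von Stengel, 1996). Plans of depth $t$ form the polytope $\mathcal P_{i,t}$ given by

$$\sigma_i\ge0,\qquad\sigma_i(\varnothing)=1,\qquad\textstyle\sum_a\sigma_i(ha)=\sigma_i(h),\qquad\sigma_i(haz)=\sigma_i(ha).$$

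Dot products with a plan use its coordinates in $\mathcal H_{i,t}$. Define chance weights by $c_0(s,\varnothing,\varnothing)=b(s)$ and

$$c_{t+1}(s',h_1a_1z_1,h_2a_2z_2)=\textstyle\sum_sc_t(s,h_1,h_2)\,p(s',z_1,z_2\mid s,a_1,a_2).$$

The reachable occupancies at stage $t$ are exactly $x_\sigma(s,h_1,h_2)=c_t(s,h_1,h_2)\sigma_1(h_1)\sigma_2(h_2)$, for plan pairs $\sigma=(\sigma_1,\sigma_2)$. Write $c_t(h_1,h_2)=\sum_sc_t(s,h_1,h_2)$ and $\langle F\rangle=\sum_{h_1,h_2}c_t(h_1,h_2)F(h_1,h_2)$. Then

$$\langle\sigma_1\sigma_2\rangle=1\quad\text{for every pair of plans.}\tag{2}$$

Let $v^{\pi_1,\pi_2}(x)$ be the return of two continuation policies from $x$, and let $v^*(x)$ be its max–min value. The *exploitability* of $\pi_1$ at $x$ is $v^*(x)-\min_{\pi_2}v^{\pi_1,\pi_2}(x)$.

A sample $X_t$ is a nonempty finite set of reachable occupancies. Each is stored with a plan pair that generated it, called its *anchor*. The covering radius is the largest distance from a reachable occupancy to the sample. We write $\delta_t$ for this radius in $\ell_1$, and $\zeta_t$ for it in the Hellinger metric $d_{\rm H}(x,x')^2=1-\sum\sqrt{xx'}$. The standard comparison of the two metrics gives

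$$\delta_t^2/8\le\zeta_t^2\le\delta_t/2.\tag{3}$$

$\texttt{PBVI}_{\texttt{seq}}$ calls the stage boundary sub-stage $(1,t)$. It also samples a sub-stage $(2,t)$, whose occupancies include player 1's current action, and $\delta$ in (1) is the largest radius over all sub-stages. It stores continuation policies with *envelopes*, which are sets of return vectors against responses of player 2. At a sample of $(2,t)$, it stores the mixture of next-stage policies with the best worst-case backed-up value. At a sample of $(1,t)$, it stores the best pair consisting of a rule and a policy stored at $(2,t)$.

## 3 The Certificate Reformulation

We replace each envelope by one plan and one vector of guaranteed returns. Such vectors appear in safe re-solving (Burch et al., 2014) and in Delage et al. (2023). We combine them using the history-dependent mixtures of Escudie et al. (2025).

### 3.1 Certificates

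For $\sigma_1\in\mathcal P_{1,t}$ and a continuation $\pi_1$, let

$$G_t(\sigma_1,\pi_1)(h_2)\doteq\min_{\pi_2}\sum_{s,h_1}c_t(s,h_1,h_2)\,\sigma_1(h_1)\,v^{\pi_1,\pi_2}(s,h_1,h_2).$$

Player 2 can respond separately at each $h_2$. Hence

$$\min_{\pi_2}v^{\pi_1,\pi_2}(x_\sigma)=\sigma_2\cdot G_t(\sigma_1,\pi_1),\qquad0\le G_t(\sigma_1,\pi_1)(h_2)\le R_t\sum_{h_1}c_t(h_1,h_2)\sigma_1(h_1).\tag{4}$$

**Definition 3.1.** A *certificate* is a triple $(\sigma_1,g,\pi_1)$ with $g\le G_t(\sigma_1,\pi_1)$. A set of pairs $(\sigma_1,g)$ is *$E$-accurate* if, for every $\sigma_1\in\mathcal P_{1,t}$ and every $\pi_1$, it contains a pair $(\sigma_1,g)$ such that

$$\sigma_2\cdot g\ge\sigma_2\cdot G_t(\sigma_1,\pi_1)-E\qquad\text{for all }\sigma_2\in\mathcal P_{2,t}.$$

A cache $\Gamma_t=\{(\sigma^j,g^j,\pi^j)\}_j$ of certificates defines a set $\mathcal C_t$ as follows. A pair $(\sigma_1,g)$ with $\sigma_1\in\mathcal P_{1,t}$ belongs to $\mathcal C_t$ if there are vectors $\xi_j\ge0$ on $\mathcal H_{1,t}$ and $\lambda_j\ge0$ on $\mathcal H_{2,t}$ such that $\sum_j\xi_j=\sigma_1$ and, for all $h_2$,

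$$g(h_2)\le\sum_j\Big[\lambda_j(h_2)g^j(h_2)-R_t\sum_{h_1}c_t(h_1,h_2)\big(\lambda_j(h_2)\sigma^j(h_1)-\xi_j(h_1)\big)_+\Big].\tag{5}$$

The associated policy draws $j$ at $h_1$ with probability $\xi_j(h_1)/\sigma_1(h_1)$ and then follows $\pi^j$. The draw is arbitrary where $\sigma_1(h_1)=0$. At termination, $\mathcal C_\ell\doteq\mathcal P_{1,\ell}\times\{g\le0\}$.

### 3.2 Certificate Recursion

For $\sigma_1^+\in\mathcal P_{1,t+1}$ and a vector $g'$ on $\mathcal H_{2,t+1}$, define

$$\mathsf T(\sigma_1^+,g')(h_2)\doteq\min_{a_2}\Big[\sum_{s,h_1,a_1}c_t(s,h_1,h_2)\sigma_1^+(h_1a_1)r(s,a_1,a_2)+\gamma\sum_{z_2}g'(h_2a_2z_2)\Big].$$

Let $\mathcal B_t$ contain the pairs $(\sigma_1,g)$ such that $g\le\mathsf T(\sigma_1^+,g')$ for some $(\sigma_1^+,g')\in\mathcal C_{t+1}$ in which $\sigma_1^+$ extends $\sigma_1$. Both $\mathcal C_t$ and $\mathcal B_t$ are projections of explicit polyhedra.

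**Proposition 3.2** (Proof in App. A)**.** *Every pair in $\mathcal C_t$ or $\mathcal B_t$ extends to a certificate, whose policy is read from the defining variables. If $\mathcal C_{t+1}$ is $E$-accurate, then $\mathcal B_t$ is $\gamma E$-accurate.*

## 4 Proximal Backup Geometry

A backward sweep must summarise $\mathcal B_t$ by finitely many certificates. Section 4.1 gives the geometric fact that makes a second-order summary possible. Section 4.2 defines the backups, and Section 4.3 states the guarantees.

### 4.1 Penalties and Ideal Anchors

Fix $\eta\in(0,1/3]$ and set $\kappa_t\doteq18R_t\ln(1/\eta)$. Let $Y$ be the set of integer powers of $2^{1/\lceil1/\eta\rceil}$ in $[1/2,2]$. For an anchor $\hat\sigma$, define

$$\phi(A,\hat A)\doteq\max_{y\in Y}\big(\hat A\ln y-yA\big),\qquad D_i(\sigma_i)\doteq\big\langle\hat\sigma_{-i}\,\phi(\sigma_i,\hat\sigma_i)\big\rangle,$$

where $-i$ is the opponent of $i$. Up to a constant, $D_i$ is a clipped Kullback–Leibler divergence. It is convex, piecewise linear, and finite even when the anchor has zeros.

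**Lemma 4.1** (Proof in App. B)**.** *Fix a plan pair $\sigma$ of depth $t$ and functions $u_i:\mathcal H_{i,t}\to[0,R_t]$. There is a plan pair $\tilde\sigma$ such that, for every anchor $\hat\sigma$, both players $i$, and every $\sigma_i'\in\mathcal P_{i,t}$,*

$$\big\langle u_i(\sigma_i'-\sigma_i)\sigma_{-i}\big\rangle-\kappa_t\big[D_i(\sigma_i')-D_i(\sigma_i)\big]\le\kappa_t\big[28\,d_{\rm H}(x_{\tilde\sigma},x_{\hat\sigma})^2+3\eta^2\big].$$

Thus both plans in $\sigma$ are almost optimal penalised responses at some *reachable* ideal anchor. Replacing that anchor by a sampled one costs only the squared distance between them.

### 4.2 Linear Programming Backups

At each anchor $\hat\sigma$, we solve three programmes over $(\sigma_1,g)\in\mathcal B_t$:

$$\text{maximise}\quad\hat\sigma_2\cdot g\quad\text{subject to}\quad\sigma_1=\hat\sigma_1,\tag{G}$$

$$\text{maximise}\quad\min_{\sigma_2\in\mathcal P_{2,t}}\big[\sigma_2\cdot g+\kappa_tD_2(\sigma_2)\big]-\kappa_tD_1(\sigma_1),\tag{P}$$

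$$\text{maximise}\quad\hat\sigma_2\cdot g+\sigma_1\cdot\ln\hat\sigma_1.\tag{V}$$

The greedy backup (G) gives a first-order bound, and the proximal backup (P) gives the second-order bound. The vertex backup (V), which is skipped unless $\hat\sigma_1>0$, gives exactness.

Dualising the inner minimum makes (P) a single linear programme (LP). All three LPs are feasible, and they are bounded by Proposition 3.2 and (4). If player $i$ has $n_i$ histories of length at most $t+1$, each LP has $O\big((1+|\Gamma_{t+1}|)n_1n_2+(n_1+n_2)/\eta\big)$ nonzeros. The backups use no rewards from earlier stages, and they see later stages only through $\Gamma_{t+1}$.

### 4.3 Proximal PBVI and Approximation

**Algorithm 1** ($\texttt{PBVI}_{\texttt{prox}}$).

1. For $t=\ell-1,\dots,0$, solve (G), (P) and (V) at every anchor of $X_t$. Store the resulting certificates in $\Gamma_t$.
2. Given a reachable occupancy $x_\sigma$ at stage $t$, maximise $\sigma_2\cdot g$ subject to $(\sigma_1,g)\in\mathcal C_t$. Return the associated policy.

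The samples may come from any expansion rule, including that of $\texttt{PBVI}_{\texttt{seq}}$.

**Theorem 4.2** (Proof in App. C)**.** *For any samples, the policy returned at any reachable occupancy of stage $t$ has exploitability at most*

$$E_t\doteq\sum_{k=t}^{\ell-1}\gamma^{k-t}M_k\min\Big\{2\delta_k,\ 72\big(28\zeta_k^2+3\eta^2\big)\ln\tfrac1\eta\Big\}.$$

*In particular, suppose that $\delta_k\le\delta$ and $\zeta_k\le\zeta$ for all $k$, with $\zeta\in(0,1/3]$, and take $\eta=\zeta$. Then the exploitability at $b$ satisfies*

$$\epsilon\le mW\min\Big\{2\delta,\ 2232\,\zeta^2\ln\tfrac1\zeta\Big\}.$$

This is at most a quarter of (1) on every sample. When $\zeta=O(\delta)$, it replaces $\delta$ by $O(\delta^2\ln(1/\delta))$. The next result improves the order for each fixed game using the $\ell_1$ radius alone.

**Theorem 4.3** (Proof in App. D)**.** *For every zs-POSG there is $\delta^\circ>0$ such that, if $\delta_t<\delta^\circ$ for all $t$, the policy returned at every reachable occupancy has exploitability zero.*

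Consequently, any expansion rule that drives the radii to zero yields an exactly optimal policy after finitely many expansions.

## 5 Horizon-Linear Policy Extraction

At the initial occupancy, one can also avoid accumulating errors across stages. Each occupancy sampled at $(2,\ell-1)$ was generated by a complete policy $\hat\pi^j$ of player 1. We solve the restricted game on these policies, as in oracle methods (McMahan et al., 2003):

$$\text{maximise}_{\lambda\ge0,\ \sum_j\lambda_j=1}\quad\min_{\pi_2}\sum_j\lambda_jv^{\hat\pi^j,\pi_2}(b).\tag{6}$$

Unrolling $\mathsf T$ expresses (6) as an LP with one variable per sampled policy and one per history of player 2.

**Theorem 5.1** (Proof in App. E)**.** *Let $\delta$ and $\zeta$ be the covering radii of the sample at $(2,\ell-1)$. The mixture returned by (6) has exploitability*

$$\epsilon\le4m\zeta^2\,\frac{1-\gamma^\ell}{1-\gamma}\le2m\delta\,\frac{1-\gamma^\ell}{1-\gamma}.$$

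This improves (1) under its own hypothesis. The improvement factor tends to $2(\ell+1)$ as $\gamma\to1$, and to $4/(1-\gamma)$ as $\ell\to\infty$. The guarantee survives any pruning of envelopes. Adding the output of a PBVI run to the list in (6) ensures that the mixture is no worse than that output. Unlike the backups of Section 4, this LP spans all stages.

## 6 Worst-Case Evaluation

**Greedy versus proximal backups.** A sharper analysis of $\texttt{PBVI}_{\texttt{seq}}$ could improve only the constant in (1).

**Theorem 6.1** (Proof in App. F)**.** *Let $n\ge1$, $\ell=2n+1$, $\gamma^\ell\ge1/2$ and $0<w\le1/(50n)$. There are a zs-POSG with $|r|\le m$ and a finite sample, closed under taking prefixes, whose radii satisfy $\delta\le20w$ and $\zeta\le7w$ at every sub-stage. Backward sweeps of $\texttt{PBVI}_{\texttt{seq}}$ on this sample, started from empty caches, return a policy with exploitability at least $mn^2w/4$, however ties are broken.*

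On this one game and sample, the three methods compare as follows.

| Method | Exploitability at $b$ |
|---|---|
| $\texttt{PBVI}_{\texttt{seq}}$ | $\Omega(m\ell^2w)$ |
| $\texttt{PBVI}_{\texttt{prox}}$ | $O(m\ell^2w^2\ln(1/w))$ |
| Extraction by (6) | $O(m\ell w^2)$ |

**Other backups.** No method that stores a bounded number of policies per sample can improve the exponent in Theorem 4.2 uniformly over games.

**Proposition 6.2** (Proof in App. F)**.** *For all integers $N,k\ge1$, there are a two-stage game with stage-dependent action sets and a sample of $N$ occupancies with $\zeta_1\le1/N$ for which the following holds. Given any $kN$ continuation policies, there is a reachable stage-1 occupancy at which all their mixtures have exploitability at least $m/(4k^2N^2)$.*

## 7 Conclusion

The order of (1) comes from greedy backups, and the same samples support stronger guarantees. One-stage LP backups achieve error quadratic in the Hellinger radius, up to a logarithm, and become exact at a positive radius. One final LP gives a horizon-linear bound at the initial occupancy.

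**Limitations.** The second-order constant is large, and we do not know whether the logarithm is necessary. Theorem 4.2 retains the factor $W$, and the threshold $\delta^\circ$ is not quantified. Like (1), our bounds describe what a sample guarantees, and small radii can require very large samples. They do not improve on the running time of the sequence-form LP (von Stengel, 1996) when only the initial occupancy matters. We report no experiments.

# Appendix: Detailed Proofs

## A Proofs for the Certificate Reformulation

*Proof of Proposition 3.2.* Take a pair in $\mathcal C_t$ with its associated policy $\pi_1$, and fix $\pi_2$. At each $(s,h_1,h_2)$, returns lie in $[0,R_t]$, so

$$\sigma_1v^{\pi_1,\pi_2}=\sum_j\xi_jv^{\pi^j,\pi_2}\ge\sum_j\Big[\lambda_j\sigma^jv^{\pi^j,\pi_2}-R_t(\lambda_j\sigma^j-\xi_j)_+\Big].$$

Multiply by $c_t$ and sum over $(s,h_1)$. Since $g^j\le G_t(\sigma^j,\pi^j)$, inequality (5) gives $g\le G_t(\sigma_1,\pi_1)$.

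If $\pi_1=(d_1,\pi_1')$ and $\sigma_1^+$ extends $\sigma_1$ by $d_1$, player 2's best-response recursion reads

$$G_t(\sigma_1,\pi_1)=\mathsf T(\sigma_1^+,G'),\qquad G'\doteq G_{t+1}(\sigma_1^+,\pi_1').$$

Since $\mathsf T$ is monotone in its second argument, pairs in $\mathcal B_t$ also extend to certificates.

For accuracy, take the vector $g'$ that $\mathcal C_{t+1}$ provides for $(\sigma_1^+,\pi_1')$, and set $g=\mathsf T(\sigma_1^+,g')$. Extend any $\sigma_2$ to $\sigma_2^+$ using the actions that attain the minima defining $g$. Then

$$\sigma_2\cdot\big(G_t(\sigma_1,\pi_1)-g\big)\le\gamma\,\sigma_2^+\cdot(G'-g')\le\gamma E.\qquad\square$$

**Lemma A.1** (Accuracy criteria)**.** *Write $G=G_t(\sigma_1,\pi_1)$. Either condition below implies that $\mathcal C_t$ is $E$-accurate.*

*(a) For all $\sigma_1,\pi_1,\sigma_2$, some $(\sigma_1,g)\in\mathcal C_t$ satisfies $\sigma_2\cdot g\ge\sigma_2\cdot G-E$.*

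*(b) For all $\sigma_1,\pi_1,\sigma_2$ and all $u:\mathcal H_{1,t}\to[0,R_t]$, some cached certificate satisfies*

$$\sigma_2\cdot g^j-\langle u(\sigma^j-\sigma_1)\sigma_2\rangle\ge\sigma_2\cdot G-E.$$

*Proof.* For fixed $\sigma_1$, the feasible vectors $g$ form a nonempty polyhedron that is bounded above. LP duality therefore exchanges $\min_{\sigma_2}$ and $\max_g$ in $\sigma_2\cdot(g-G)$, with the maximum attained. This proves (a).

For (b), let $\lambda$ be a distribution on the cache and let $\bar\sigma=\sum_j\lambda_j\sigma^j$. In (5), take $\lambda_j(h_2)\equiv\lambda_j$. Take $\xi_j=\sigma_1\lambda_j\sigma^j/\bar\sigma$ where $\bar\sigma>0$, and $\xi_j=\lambda_j\sigma_1$ elsewhere. Then $\sum_j(\lambda_j\sigma^j-\xi_j)_+=(\bar\sigma-\sigma_1)_+$, so equality in (5) gives

$$\sigma_2\cdot g=\min_u\sum_j\lambda_j\big[\sigma_2\cdot g^j-\langle u(\sigma^j-\sigma_1)\sigma_2\rangle\big].$$

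Maximise over $\lambda$ and exchange the extrema by the minimax theorem. Condition (b) then implies (a). $\square$

## B Existence of Ideal Anchors: Proof of Lemma 4.1

We begin with a scalar inequality. Let $\bar\phi$ be defined as $\phi$, with the maximum taken over the whole interval $[1/2,2]$. Then

$$\phi\le\bar\phi\le\phi+\hat A\eta^2/4.\tag{7}$$

Indeed, both endpoints lie in $Y$. Rounding an interior maximiser $\hat A/A$ down to $Y$ multiplies it by $e^{-s}$, with $0\le s\le\eta\ln2$. This loses $\hat A(e^{-s}-1+s)\le\hat As^2/2$.

**Lemma B.1.** *Let $A,A',\hat A,\tilde B,\hat B\ge0$, $f\in[2/3,4/3]$ and $\chi\in\{0,1\}$. Set $\tilde A=fA$ and $K=(f-\frac12)\tilde B+\frac12\hat B$, and define*

$$F=-K(A'-A)+\tfrac\chi{12}\tilde BA'-\hat B\bar\phi(A',\hat A)+\hat B\bar\phi(A,\hat A),$$

$$J=\tfrac14(\tilde A+\hat A)(\tilde B+\hat B)-\sqrt{\tilde A\hat A\tilde B\hat B}.$$

*Then $F\le28J+\chi\tilde A\tilde B/3$.*

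*Proof.* Both sides are continuous. They are also homogeneous of degree one in $(A,A',\hat A)$ and, separately, in $(\tilde B,\hat B)$. We may therefore assume

$$\tilde A=1-\alpha,\quad\hat A=1+\alpha,\quad\tilde B=1-\beta,\quad\hat B=1+\beta,\qquad|\alpha|,|\beta|<1.$$

Then $J=1-\sqrt{(1-\alpha^2)(1-\beta^2)}\ge(\alpha^2+\beta^2)/2$.

Let $y=\min\{K/\hat B,2\}$ and $y'=\min\{(K-\chi\tilde B/12)/\hat B,2\}$. Both lie in $[1/2,2]$. Using $\bar\phi(A',\hat A)\ge\hat A\ln y'-y'A'$ leaves a nonpositive coefficient on $A'$. Hence $F\le T_1+T_2+T_3$, where

$$T_1=\hat B\hat A\ln\frac y{y'},\qquad T_2=\hat B\big[\bar\phi(A,\hat A)-\hat A\ln f+fA\big],\qquad T_3=(K-f\hat B)A-\hat B\hat A\ln\frac yf.$$

*First term.* We have $\ln(y/y')\le2(y-y')\le\chi\tilde B/(6\hat B)$ and $\hat A-2\tilde A=3\alpha-1\le9\alpha^2/4$. Since $\tilde B\le2$,

$$T_1\le\chi\tilde A\tilde B/3+\tfrac34\alpha^2.$$

*Second term.* The bracket equals $\hat A\ln z-\tilde A(z-1)$ for some $z\in(0,3]$. Put $s=\sqrt z-1\in(-1,3/4]$. Since $\ln z\le2s$, the bracket is at most

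$$\alpha s(4+s)-s^2\le\alpha^2(4+s)^2/4\le6\alpha^2.$$

Thus $T_2\le12\alpha^2$.

*Third term.* Put $q=1-1/(2f)\in[1/4,5/8]$. Let $L=K/f=1+(1-2q)\beta\ge1/2$ and $\omega=L-\hat B=-2q\beta$. Then

$$T_3=4q\alpha\beta+\hat A\big[\omega-\hat B\ln(y/f)\big].$$

If $y=K/\hat B$, then $\ln(y/f)=\ln(L/\hat B)\ge\omega/L$, so the bracket is at most $\omega^2/L$. If $y=2$, then $\ln(y/f)\ge\ln(3/2)\ge1/3$, so the bracket is at most $(4\omega-L)/3\le4\omega^2/(3L)$. In both cases it is at most $25\beta^2/6$. Therefore

$$T_3\le\tfrac54(\alpha^2+\beta^2)+\tfrac{25}3\beta^2.$$

Adding the three bounds gives $F\le14(\alpha^2+\beta^2)+\chi\tilde A\tilde B/3$, which proves the claim. $\square$

*Proof of Lemma 4.1.* Write $R=R_t$ and $\kappa=\kappa_t$, so that $\kappa\ge18R$. Fix rules $d_i$ that generate $\sigma_i$.

**Step 1: Values along private histories.** For $h\in\mathcal H_{i,k}$ with $k\le t$, let

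$$\mu_i(h)=\sum_{h_{-i}}c_k(h,h_{-i})\,\sigma_{-i}(h_{-i}).$$

The plan constraints give $\sum_z\mu_i(haz)=\mu_i(h)$ for every action $a$. Set $V_i=u_i$ at depth $t$, and define backwards

$$Q_i(h,a)=\sum_z\frac{\mu_i(haz)}{\mu_i(h)}V_i(haz),\qquad V_i(h)=\sum_ad_i(a\mid h)Q_i(h,a).$$

Here and below, $0/0=0$. All these values lie in $[0,R]$.

**Step 2: The ideal anchor.** We define $\tilde\sigma_i=f_i\sigma_i$ for both players together, by induction on depth. Let $\tilde\mu_i$ be defined as $\mu_i$, with $\tilde\sigma_{-i}$ in place of $\sigma_{-i}$. Set $f_i(\varnothing)=1$, and call $h$ *stopped* if $|f_i(h)-1|>1/4$. Put $f_i(haz)=f_i(ha)$, where

$$f_i(ha)=\begin{cases}f_i(h)&\text{if $h$ is stopped,}\\[3pt] f_i(h)-\dfrac{\mu_i(h)}{\kappa\,\tilde\mu_i(h)}\big(Q_i(h,a)-V_i(h)\big)&\text{otherwise.}\end{cases}$$

Suppose that $f_1,f_2\in[2/3,4/3]$ at depth $k$. Then $\tilde\mu_i\ge\frac23\mu_i$, so each increment has size at most $3R/(2\kappa)\le1/12$. The same bounds therefore hold at depth $k+1$. The increments have mean zero under $d_i(\cdot\mid h)$, so $\tilde\sigma_i$ is a plan.

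Descendants of stopped histories are stopped. Let $\chi_i$ be the indicator of the stopped histories of depth $t$.

**Step 3: Stopping is rare.** We use Burkholder's (1984) method. When $\sigma$ is played, the sequence $V_i(h_0),Q_i(h_0,a_0),V_i(h_1),\dots,V_i(h_t)$ along player $i$'s own history is a martingale. Let $X$ be its image under $v\mapsto2v/R-1$, so that $|X|\le1$. Let $N=\frac{4\kappa}{3R}(f_i-1)$, evaluated at the same times.

Then $\Delta N=\theta\,\Delta X$, with $\theta$ predictable and $|\theta|\le1$. Explicitly, $\theta=-2\mu_i/(3\tilde\mu_i)$ at action steps from unstopped histories, and $\theta=0$ otherwise.

For $|s|\le2/5$, the function $x\mapsto(2-x^2)e^{sx}$ is concave on $[-1,1]$, because

$$-2-4sx+s^2(2-x^2)\le-2+\tfrac85+\tfrac8{25}<0.$$

By Jensen's inequality, $(2-X^2)e^{\pm2N/5}$ is a supermartingale for each sign. It starts at a value of at most 2 and dominates $e^{\pm2N/5}$. A stopped history has $|N|>\kappa/(3R)=6\ln(1/\eta)$. Markov's inequality therefore gives $\langle\chi_i\sigma_1\sigma_2\rangle\le4\eta^{12/5}\le4\eta^2$. Since $f_1f_2\le16/9$,

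$$\langle\chi_i\tilde\sigma_1\tilde\sigma_2\rangle\le\tfrac{64}9\eta^2.\tag{8}$$

**Step 4: Stationarity.** Let $V_i^\circ(h)$ be the value of $V_i$ at the shortest stopped prefix of $h$, or at $h$ itself if there is none. Define $\Psi=\mu_iV_i^\circ+\kappa\tilde\mu_if_i$. For every $h$ and $a$,

$$\textstyle\sum_z\Psi(haz)=\Psi(h).$$

At an unstopped history, this is the definition of $f_i(ha)$. At a stopped history, it holds because $V_i^\circ$ and $f_i$ no longer change. Hence $\sigma_i'\cdot\Psi=\Psi(\varnothing)$ for every plan $\sigma_i'$, and so

$$\langle V_i^\circ(\sigma_i'-\sigma_i)\sigma_{-i}\rangle=-\kappa\langle f_i(\sigma_i'-\sigma_i)\tilde\sigma_{-i}\rangle.$$

Optional stopping gives $\langle(u_i-V_i^\circ)\sigma_1\sigma_2\rangle=0$. Moreover, $u_i-V_i^\circ\le R\chi_i$ and $R\sigma_{-i}\le\kappa\tilde\sigma_{-i}/12$. Therefore

$$\tfrac1\kappa\langle u_i(\sigma_i'-\sigma_i)\sigma_{-i}\rangle\le\big\langle-f_i(\sigma_i'-\sigma_i)\tilde\sigma_{-i}+\tfrac{\chi_i}{12}\sigma_i'\tilde\sigma_{-i}\big\rangle.\tag{9}$$

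**Step 5: Summation.** Add $\frac12\langle(\tilde\sigma_{-i}-\hat\sigma_{-i})(\sigma_i'-\sigma_i)\rangle$ to the right side of (9). This term is zero by (2). Then subtract $D_i(\sigma_i')-D_i(\sigma_i)$ from both sides.

By (7) and (2), the right side is now at most $\langle F\rangle+\eta^2/4$. Here $F$ is as in Lemma B.1, with $f=f_i$, $\chi=\chi_i$ and

$$(A,A',\hat A,\tilde B,\hat B)=(\sigma_i,\sigma_i',\hat\sigma_i,\tilde\sigma_{-i},\hat\sigma_{-i}).$$

Identity (2) also gives $\langle J\rangle=d_{\rm H}(x_{\tilde\sigma},x_{\hat\sigma})^2$. This use of the product form follows the Hellinger arguments of Bar-Yossef et al. (2004). Lemma B.1 and (8) bound the right side by

$$28\,d_{\rm H}(x_{\tilde\sigma},x_{\hat\sigma})^2+\big(\tfrac{64}{27}+\tfrac14\big)\eta^2.$$

The last coefficient is less than 3. Multiplying by $\kappa$ completes the proof. $\square$

## C Proximal PBVI Approximation Bound: Proof of Theorem 4.2

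We show by backward induction that $\mathcal C_t$ is $E_t$-accurate. The set $\mathcal C_\ell$ is $0$-accurate. At stage $t$, Proposition 3.2 shows that $\mathcal B_t$ is $E'$-accurate, with $E'=\gamma E_{t+1}$. Fix $\sigma_1,\pi_1,\sigma_2$, and write $G=G_t(\sigma_1,\pi_1)$.

**Step 1: The first-order bound.** Choose an anchor with $\|x_{\hat\sigma}-x_\sigma\|_1\le\delta_t$, and let $j$ index its certificate from (G). Returns lie in $[0,R_t]$, so (4) gives

$$\hat\sigma_2\cdot g^j\ge\hat\sigma_2\cdot G_t(\hat\sigma_1,\pi_1)-E'\ge\sigma_2\cdot G-R_t\delta_t/2-E'.$$

Use only this certificate in (5), with equality. Take $\xi_j=\sigma_1$, and take $\lambda_j=\hat\sigma_2/\sigma_2$ where $\sigma_2>0$ and $\lambda_j=0$ elsewhere. Then

$$\sigma_2\cdot g=\sum_{h_2:\,\sigma_2(h_2)>0}\Big[\hat\sigma_2g^j-R_t\sum_{h_1}c_t\,(\hat\sigma_1\hat\sigma_2-\sigma_1\sigma_2)_+\Big].$$

Where $\sigma_2=0$, the bracket is nonpositive by (4). Including those terms gives $\sigma_2\cdot g\ge\hat\sigma_2\cdot g^j-R_t\delta_t/2$. By Lemma A.1(a), $\mathcal C_t$ is $(E'+2M_t\delta_t)$-accurate.

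**Step 2: The second-order bound.** Fix also $u:\mathcal H_{1,t}\to[0,R_t]$. By (4), there is $u_2:\mathcal H_{2,t}\to[0,R_t]$ with $G=(R_t-u_2)\sum_{h_1}c_t\sigma_1$. Thus $\sigma_2'\cdot G=R_t-\langle u_2\sigma_1\sigma_2'\rangle$ for every plan $\sigma_2'$.

Apply Lemma 4.1 with $u_1=u$ and this $u_2$. The occupancy $x_{\tilde\sigma}$ is reachable, so some sampled $x_{\hat\sigma}$ lies within Hellinger distance $\zeta_t$ of it. Put $\Lambda=\kappa_t(28\zeta_t^2+3\eta^2)$. For player 2, the lemma states that

$$\sigma_2'\cdot G+\kappa_tD_2(\sigma_2')\ge\sigma_2\cdot G+\kappa_tD_2(\sigma_2)-\Lambda\qquad\text{for all }\sigma_2'.$$

Since $\mathcal B_t$ is $E'$-accurate, the optimum of (P) at $\hat\sigma$ is therefore at least

$$\sigma_2\cdot G+\kappa_tD_2(\sigma_2)-\kappa_tD_1(\sigma_1)-\Lambda-E'.$$

Let $j$ index the solution of (P). Substituting $\sigma_2$ in the inner minimum shows that the optimum is at most $\sigma_2\cdot g^j+\kappa_tD_2(\sigma_2)-\kappa_tD_1(\sigma^j)$. Hence

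$$\sigma_2\cdot g^j\ge\sigma_2\cdot G+\kappa_t\big[D_1(\sigma^j)-D_1(\sigma_1)\big]-\Lambda-E'.$$

Now apply the lemma to player 1, with $\sigma_1'=\sigma^j$:

$$\sigma_2\cdot g^j-\langle u(\sigma^j-\sigma_1)\sigma_2\rangle\ge\sigma_2\cdot G-2\Lambda-E'.$$

By Lemma A.1(b), $\mathcal C_t$ is $(E'+2\Lambda)$-accurate. Since $2\kappa_t=72M_t\ln(1/\eta)$, the better of the two bounds completes the induction.

**Step 3: From accuracy to exploitability.** Apply Definition 3.1 to an optimal continuation at $x_\sigma$. The extraction LP then has value at least $v^*(x_\sigma)-E_t$. By Proposition 3.2 and (4), its policy guarantees that value. The closed form follows from $\sum_t\gamma^tM_t=mW$ and $72\cdot31=2232$. $\square$

## D Exactness at a Positive Radius: Proof of Theorem 4.3

**Step 1: A finite set of targets.** Let

$$Z_t=\{(\sigma_1,g):0\le g\le G_t(\sigma_1,\pi_1)\text{ for some }\pi_1\}.$$

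The pairs $(\sigma_1,\pi_1)$ generate exactly the plans of depth $\ell$. Each coordinate of $G_t$ is a minimum of finitely many linear functions of that plan, one for each deterministic response. Hence $Z_t$ is a polytope. Project $g$ orthogonally onto the linear span of $\mathcal P_{2,t}$, and call the resulting polytope $\bar Z_t$.

Consider the objectives $\theta\cdot\sigma_1+\sigma_2\cdot g$, with $\theta\in\mathbb R^{\mathcal H_{1,t}}$ and $\sigma_2\in\mathcal P_{2,t}$. The projection does not change their values. Call a vertex of $\bar Z_t$ *essential* if it uniquely maximises such an objective with $\sigma_2>0$.

Two distinct vertices tie only on a proper affine subset of the parameters $(\theta,\sigma_2)$. Parameters with $\sigma_2>0$ and a unique maximiser are therefore dense. By continuity, every one of these objectives attains its maximum at an essential vertex.

**Step 2: Each target has a ball of anchors.** Fix an essential vertex and parameters $(\theta,\sigma_2)$ that witness it. Let $\tilde\sigma_1$ maximise $\theta\cdot\sigma_1-\sigma_1\cdot(\ln\sigma_1-1)$ over $\mathcal P_{1,t}$. The entropy has infinite slope at zero, so $\tilde\sigma_1>0$. It thus lies in the relative interior, and $(\theta-\ln\tilde\sigma_1)\cdot\sigma_1$ is constant on $\mathcal P_{1,t}$.

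The vertex therefore uniquely maximises the objective of (V) over $\bar Z_t$ at the anchor $(\tilde\sigma_1,\sigma_2)$. Since there are finitely many vertices, the same holds at all nearby anchors.

The occupancy of $(\tilde\sigma_1,\sigma_2)$ gives positive probability to every private history. Near it, the generating rules are the continuous ratios $d_i(a\mid h)=\Pr_x(ha)/\Pr_x(h)$. Hence all anchors of occupancies in some $\ell_1$-ball around it select this vertex. Let $\delta^\circ$ be the smallest radius of these finitely many balls, over all stages.

**Step 3: Backward induction.** Suppose that $\mathcal C_{t+1}$ is $0$-accurate, so that $\mathcal B_t$ is too. Since $\delta_t<\delta^\circ$, each ball contains a sample. At that sample, the optimum of (V) over $\mathcal B_t$ is at least its maximum over $Z_t$.

The solution satisfies $g^j\le G_t(\sigma^j,\pi^j)$, and the pair $(\sigma^j,G_t(\sigma^j,\pi^j))$ belongs to $Z_t$. Since $\hat\sigma_2>0$, this forces $g^j=G_t(\sigma^j,\pi^j)$, and the solution projects to the corresponding vertex.

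Thus the cache contains a representative of every essential vertex. Step 1, with $\theta(h_1)=-u(h_1)\sum_{h_2}c_t(h_1,h_2)\sigma_2(h_2)$, gives condition (b) of Lemma A.1 with $E=0$. So $\mathcal C_t$ is $0$-accurate, and Step 3 of Appendix C concludes the proof. $\square$

## E Horizon-Linear Extraction: Proof of Theorem 5.1

By the minimax theorem, the value of (6) equals $\max_jv^{\hat\pi^j,\pi_2}(b)$ for some policy $\pi_2$. Let $\pi_1$ be a deterministic best response to $\pi_2$, so that $v^{\pi_1,\pi_2}(b)\ge v^*(b)$.

Let $\sigma_1(h_1a_1)\in\{0,1\}$ and $\sigma_2(h_2)$ be their plans at sub-stage $(2,\ell-1)$. In this proof, $\langle\cdot\rangle$ also sums over $a_1$, and (2) still holds. Choose a sample $j$ within Hellinger distance $\zeta$ of their occupancy, with anchor $\hat\sigma$. Since $\sqrt{\sigma_1}=\sigma_1$, the Cauchy–Schwarz inequality gives

$$1-\zeta^2\le\big\langle\sqrt{\sigma_1\hat\sigma_1\sigma_2}\,\sqrt{\sigma_1\hat\sigma_2}\big\rangle\le\sqrt q,\qquad q\doteq\langle\sigma_1\hat\sigma_1\sigma_2\rangle.$$

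Moreover, $\sigma_1\hat\sigma_1=\min\{\sigma_1,\hat\sigma_1\}$. The trajectory laws of $(\pi_1,\pi_2)$ and $(\hat\pi^j,\pi_2)$ are therefore at total variation distance $1-q\le2\zeta^2$. Returns lie in an interval of length $2M_0$, so

$$v^{\hat\pi^j,\pi_2}(b)\ge v^*(b)-4M_0\zeta^2.$$

This is the first inequality of the theorem. The second follows from the comparison (3). $\square$

## F Lower Bounds

### F.1 Proof of Theorem 6.1

**Step 1: The game.** Let $k>n$ be a power of two. The initial state holds a uniform pair $(\tau,i)\in\{0,1\}\times\{1,\dots,k\}$, which player 2 observes after stage 0. Player 2's actions are $a_0,a_1,\ldots\in\{\pm1\}$, and the state records them. Player 1 observes nothing, and only its action at stage $n+1$ matters. That action is either *safe* or a *test* $(t,\varepsilon)\in\{1,\dots,n\}\times\{\pm1\}^k$.

If $\tau=0$, let $y_t=a_1$ for all $t$. If $\tau=1$, let $y_1=0$ and $y_t=a_t$ for $t\ge2$. The *score* is zero if player 1 plays safe or if $a_0=-1$. Otherwise the test $(t,\varepsilon)$ scores

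$$\varepsilon_iy_t-(n+1-t)w.$$

Each of the stages $n+1,\dots,2n$ pays $m/2$ times the score, and earlier stages pay zero. Thus $|r|\le m$ and $v^*(b)\ge0$.

For a policy of player 2 with $\Pr(a_0=1)>0$, define

$$S_t(i)=\mathbb E[y_t\mid i,a_0=1],\qquad u(i)=\mathbb E[a_1\mid\tau=0,i,a_0=1]=2S_1(i).$$

Write $\|S\|=\frac1k\sum_i|S(i)|$. Conditionally on $a_0=1$, the best expected score among tests of index at most $t$ is

$$F_t=\max_{s\le t}\big[\|S_s\|-(n+1-s)w\big].$$

Call the policy *regular* if $F_t>-(n-t)w$ for all $t=1,\dots,n$. A failure at $t$ implies $\|S_t\|\le w$ and $\|u\|\le2nw$.

**Step 2: A nearby regular policy.** For each row $e$ of a $k\times k$ Hadamard matrix, replace $u(i)$ by

$$u^e(i)=u(i)+8w\,e_i\big(1-|u(i)|\big),$$

leaving all other rules unchanged. Each trajectory probability is multiplied by a factor in $[1-8w,1+8w]$. The trajectory law therefore moves by at most $8w/\sqrt2<6w$ in Hellinger distance.

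Suppose that two rows $e\ne e'$ both fail at the same $t$. Then $\|u\|\le2nw+8w\le1/5$. The rows differ in half of their entries, so

$$\|S_t^e-S_t^{e'}\|=\tfrac12\|u^e-u^{e'}\|\ge8w\big(\tfrac12-\|u\|\big)>2w.$$

This contradicts $\|S_t^e\|,\|S_t^{e'}\|\le w$. Each $t$ thus excludes at most one row. Since $k>n$, some row gives a regular policy.

**Step 3: The sample.** By compactness, finitely many full-support joint policies cover all trajectory laws within Hellinger distance $w$. Make player 2's policy regular in each of them, using Step 2.

For each test $(t,\varepsilon)$, also add a *special* joint policy. In it, player 1 plays uniformly, $a_0=1$, $S_t=\varepsilon/2$, and $S_s=\varepsilon/4$ for $s\ne t$. These values are feasible, with $u=\varepsilon$ if $t=1$ and $u=\varepsilon/2$ otherwise. The policy is regular, and $(t,\varepsilon)$ is the unique best action against it.

Sample every prefix of every one of these joint policies. Occupancies are marginals of trajectory laws, so $\zeta\le7w$ at every sub-stage. By (3), $\delta\le20w$.

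**Step 4: Each stage discards one family of tests.** Say that a continuation of player 1 has *order $t$* if, from every history, it surely chooses a test of index at most $t$. We claim the following for $t=n,\dots,1$:

- Every policy stored at $(1,t+1)$ has order $t$.
- For every test of index at most $t$, some policy stored there always chooses that test.

At every sample, player 1's history has full support and is independent of $(\tau,i)$ and of player 2's actions. At $(1,n+1)$, the greedy rule therefore chooses a best action at every history. Regularity gives $F_n>0$, which excludes safe, and the special samples supply all the tests. This proves the claim for $t=n$.

Assume the claim for $t+1$. The return of a policy of order $t+1$ does not depend on player 2's actions after stage $t+1$. Each envelope at $(1,t+2)$ is thus exact and linear, and the backup at $(2,t+1)$ maximises the true guarantee of the mixture.

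Conditionally on $a_0=1$, a stored policy secures the score $F_t$. Player 2 can force $S_{t+1}=0$ by giving $a_{t+1}$ mean $-u(i)$ when $\tau=1$. Against this rule, tests of index $t+1$ score $-(n-t)w<F_t$, and tests of smaller index score at most $F_t$. An optimal mixture therefore uses only tests of index at most $t$ that attain $F_t$. By full support, this holds from every history.

At the special sample of a test of index at most $t$, the mixture always chooses that test. The backup at $(1,t+1)$ prepends a rule to one of these policies, so it preserves order $t$. At a special sample, optimality again forces the unique best test. This proves the claim.

**Step 5: Exploitability.** Earlier backups only combine policies of order 1, so the returned policy has order 1. Against $a_0=1$ and $u=0$, its expected score is $-nw$. Its exploitability is at least

$$\frac m2\,nw\sum_{t=n+1}^{2n}\gamma^t\ge\frac{mn^2w}4.\qquad\square$$

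### F.2 Proof of Proposition 6.2

Let $L=kN$. At stage 0, player 1 has a single action and player 2 secretly chooses $a\in\{\pm1\}$. At stage 1, player 1 chooses a multiple $y$ of $1/L$ in $[-1,1]$ and receives $m(2ya-y^2)/3$.

Reachable occupancies are parametrised by $\Pr(a=1)=\cos^2\vartheta$, with $\vartheta\in[0,\pi/2]$. Their squared Hellinger distance is $1-\cos(\vartheta-\vartheta')$. The midpoints of $N$ equal subintervals therefore give $\zeta_1\le1/N$.

If $\mathbb E[a]=u$, a policy earns $\frac m3\big(u^2-\mathbb E[(u-y)^2]\big)$. The optimal value is thus at least $\frac m3\big(u^2-\frac1{4L^2}\big)$.

Given $L$ policies, some $u\in[-1,1]$ is at distance at least $1/L$ from all their mean actions, because $L$ open intervals of length $2/L$ cannot cover $[-1,1]$. At this $u$, each of the policies earns at most $\frac m3\big(u^2-\frac1{L^2}\big)$, and so does every mixture. The exploitability is therefore at least $m/(4L^2)$. $\square$
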